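# THE PRICE OF ADAPTIVITY WITH SEVERAL CORRECT ANSWERS: POLYNOMIAL FOR TWO, EXPONENTIAL FOR THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study realizable online learning in which an instance may have several correct answers and the learner sees only whether its own answer was accepted. Let $\mathrm B$ and $\mathrm A$ be the optimal expected mistake bounds against oblivious and adaptive adversaries. Their worst-case relation is governed by the largest number $s$ of correct answers per instance. First, for $s=3$ we construct finite classes on $k$ labels with $\mathrm B=O(\log k)$ and $\mathrm A=\Omega(k)$. The target is fixed before play, and the environment only appends the learner's corrected answers to its input. Second, exponential growth is the worst possible for fixed $s$: some deterministic learner makes at most $(16s)^{16s\mathrm B+2}$ mistakes. Third, three answers are necessary for such growth. If $s\le2$ and $\mathrm B\le b$ with $b\ge2$, then $\mathrm A=O(b^3\log b)$, while an adversary that need not fix its target can force $\Omega(b^2)$ on some such classes. Finally, with no uniform bound on $s$, adaptivity can destroy learnability. One countable class has $\mathrm B\le4$, yet adaptively chosen instances force $(T-1)/4$ expected mistakes at every horizon $T$. The upper bounds hold for all countable label sets and are information-theoretic.

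## 1 INTRODUCTION

A learner that improves from acceptances and rejections often influences what it is asked next. How much of a guarantee proved for fixed input sequences remains valid under this influence? We show that the answer depends on how many answers can be correct, with a threshold between two and three.

For one correct label per instance, Filmus et al. (2024) showed that adaptivity can cost a factor $\Omega(k)$ on $k$ labels. Their example is a *pattern class*, which restricts interaction sequences directly. Anonymous (2026) obtained strict separations for classes of total functions, including a family whose ratio tends to $5/4$. That paper also proves $\mathrm A\le6\mathrm B(2\mathrm B+1)$, so an oblivious guarantee deteriorates at most quadratically. Its motivating applications are recommendation and the checking of generated programs. In both, more than one output can be acceptable.

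Several correct answers change what a fixed sequence can achieve. With a single answer, repeating an instance forces every good learner to find the same label. With several, two runs of a good learner can find different answers, and a fixed sequence cannot tell which was found. The difficulty is to exploit this with total functions, since the oblivious adversary may present any instances, in any order, any number of times.

**Contributions.** Let $\Phi_s(b)$ be the supremum of $\mathrm A$ over classes with at most $s$ correct answers per instance and $\mathrm B\le b$.

- **An exponential separation with three answers (Section 3).** For every $N\ge4$, a finite class on $N+4$ labels has $\mathrm B\le30\lceil\log_2N\rceil$. An environment that knows only the transcript forces $(N-1)/4$ expected mistakes against a random target drawn before play.
- **A matching growth law (Section 4).** For finite $s$, some deterministic learner makes at most $(16s)^{16s\mathrm B+2}$ mistakes. Hence $\Phi_s(b)=2^{\Theta(b)}$ for each fixed $s\ge3$.
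- **A polynomial cap with two answers (Section 5.1).** We prove $\Omega(b^2)\le\Phi_2(b)\le O(b^3\log b)$. The lower bound attains the ratio $\Omega(k)$ with total two-answer hypotheses, against an adversary that does not fix its target.
- **Loss of learnability (Section 5.2).** With finite but unbounded answer sets, a constant oblivious mistake bound is compatible with linear adaptive loss.

**What is and is not settled.** We identify the least number of answers that permits a superpolynomial price, and the growth rate above that threshold up to constants in the exponent. We do not determine the exact degree for two answers. We also do not address the optimal single-answer ratio asked for by Anonymous (2026, Open Problem 6.1).

**The mechanism in brief.** One correct answer is a secret key, accepted everywhere but hard to guess. The other two each carry one bit. Either bit alone is independent of the key, while the pair reveals information about it. An instance is a word, and it is hard only if it correctly quotes one of the two bits at every earlier position. An adaptive environment quotes the bit that the learner has already seen. A fixed sequence often quotes the other one, and so gives the key away.

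**Techniques.** Three tools are used. *(1) A Ramsey matrix* ensures that any logarithmic number of revealed pairs leaves few keys. *(2) A relative-entropy potential* tracks the law of all runs of an oblivious learner. *(3) A scripted simulation* handles two answers, where one confirmed answer and one correct guess of a different label determine the whole answer set.

**Guide to the proofs.**

| Topic | Statements | Full proofs |
|---|---|---|
| Basic tools | Lemma 2.3 | Appendix A |
| Three answers | Theorem 3.1 | Appendix B |
| Boundedly many answers | Lemma 4.1; Theorem 4.2; Corollary 4.3 | Appendix C |
| Two answers | Theorem 5.1; Proposition 5.2 | Appendix D, using Lemma 4.1 |
| Unboundedly many answers | Theorem 5.3 | Appendix E |

Appendix A.1 discusses earlier work and the origins of the techniques.

## 2 PROTOCOL AND BASIC TOOLS

Let $X$ be a nonempty domain and $Y$ a countable label set. A hypothesis $h$ assigns to every $x\in X$ a nonempty finite set $h(x)\subseteq Y$ of correct answers. The *multiplicity* of a nonempty class $H$ is $s(H)=\sup_{h,x}|h(x)|$.

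**Definition 2.1** (Accept/reject protocol)**.** *Let $V_t$ be the set of hypotheses consistent with all verdicts before round $t$. In round $t$:*

1. *The adversary presents $x_t$.*
2. *The learner publishes a distribution $\pi_t$ on $Y$.*
3. *The adversary chooses a distribution $\tau_t$ on $\{h(x_t):h\in V_t\}$.*
4. *A prediction $\hat y_t\sim\pi_t$ and a set $S_t\sim\tau_t$ are drawn independently.*
5. *The prediction and its verdict become public. It is accepted if $\hat y_t\in S_t$, and is otherwise rejected and counted as a mistake.*

For $s(H)=1$ this is the protocol of Filmus et al. (2024) and Anonymous (2026). We consider four optimal worst-case expected mistake bounds:

- $\mathrm B(H)$: the adversary fixes a target $h$ and the instance sequence in advance.
- $\mathrm C(H)$: the target is fixed in advance, and instances may depend on earlier predictions and verdicts.
- $\mathrm A(H)$: the adversary has the full power of Definition 2.1.
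- $\mathrm D(H)$: as for $\mathrm A$, with a deterministic learner.

Each bound must hold for all finite horizons. A subscript $T$ denotes the value of the $T$-round game. Fixing a target amounts to choosing $\tau_t=\delta_{h(x_t)}$, so $\mathrm B\le\mathrm C\le\mathrm A\le\mathrm D$. We write

$$\Phi_s(b)=\sup\{\mathrm A(H):s(H)\le s,\ \mathrm B(H)\le b\}.$$

**Remark 2.2** (Seeds)**.** *A learner can be implemented by drawing a seed $\omega$ and then predicting deterministically from $\omega$, the instances and the verdicts. We extend this rule arbitrarily to unrealizable verdict strings. Conversely, a seeded learner defines $\pi_t$ as the conditional law of its prediction given the transcript. Against the adversaries defining $\mathrm B$ and $\mathrm C$, both descriptions give the same transcript law.*

**Lemma 2.3** (Elementary tools; Appendix A)**.**

(a) (Hitting set.) *If $s(H)\le2$ and $\mathrm B(H)\le b$, then for each $x$ some set $Z_x$ of at most $4b+2$ labels meets $h(x)$ for every $h\in H$.*

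(b) (Hidden key.) *Consider an $N$-round game whose random target carries a uniform key $\theta\in[N]$, and in which each prediction names at most one key. Suppose it can be coupled with an ideal game such that:*

- *the ideal transcript is independent of $\theta$;*
- *each ideal round is a mistake with probability at least $1/2$;*
- *the games agree through round $t$ whenever the first $t$ ideal predictions do not name $\theta$.*

*Then the expected number of mistakes is at least $(N-1)/4$.*

## 3 AN EXPONENTIAL SEPARATION WITH THREE ANSWERS

Fix $N\ge4$ and put $L=3\lceil\log_2N\rceil$. Choose a matrix $R\in\{0,1\}^{N\times N}$ such that

$$\text{no $L$ distinct columns of $R$ agree on a set of $L$ rows.}\tag{1}$$

Such a matrix exists (Appendix B).

A *letter* is a pair $(c,\beta)\in\{0,1\}^2$, with *channel* $c$ and *bit* $\beta$. The labels are the four letters and the $N$ *keys* in $[N]$. The instances are the words of fewer than $N$ letters, and the *level* of a word $x$ is $|x|+1$.

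A hypothesis is indexed by $(\theta,u)\in[N]\times\{0,1\}^N$. Put

$$P_i=\{(0,u_i),\ (1,u_i\oplus R_{i,\theta})\}.$$

A word is *valid* for this hypothesis if its $i$-th letter lies in $P_i$ at every position $i$. Define

$$h_{\theta,u}(x)=\begin{cases}\{\theta\}\cup P_{|x|+1},&x\text{ valid},\\ \{\theta,(0,0),(1,0)\},&\text{otherwise}.\end{cases}$$

Let $W_N$ be the class of these hypotheses. It has multiplicity three.

The *appending environment* starts from the empty word. When the learner predicts a letter, the environment appends that letter, flipping its bit if it was rejected. When the learner predicts a key, the environment presents the same word again.

**Theorem 3.1** (Three-answer witness)**.** *For every $N\ge4$,*

$$\mathrm B(W_N)\le30\lceil\log_2N\rceil,\qquad \mathrm A(W_N)\ge\mathrm C(W_N)\ge\frac{N-1}{4}.$$

*The lower bound holds for every learner within $N$ rounds of the appending environment, with a uniformly random target.*

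*Proof sketch; full proof in Appendix B.* The appending environment shows one channel per level. Its bit is a fresh fair coin, so Lemma 2.3(b) applies. Against a fixed sequence, the learner probes a random channel at each level. After $9L$ mistakes it knows $P_i$ for at least $L$ levels, except with probability $Ne^{-L}$. By (1), fewer than $L$ keys remain, and it tries them in turn. □

## 4 DERANDOMIZATION AND THE EXPONENTIAL LAW

### 4.1 A WEIGHTED TREE OF PREDICTORS

**Lemma 4.1** (Predictor tree)**.** *Let $s(H)\le s<\infty$, and suppose some learner makes at most $b$ expected mistakes on every oblivious input. Put $\rho=(16s)^{-2}$ and $w_*=\rho^{8sb}$. There is a rooted tree in which each node $v$ has a predictor $f_v:X\to Y$, a weight $w_v>0$, and a countable set $\mathrm{ch}(v,x)$ of children for each $x$, with the following properties.*

(a) *The root has weight $1$, and the weights in $\mathrm{ch}(v,x)$ sum to at most $(1-\rho)w_v$.*

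(b) *Each $h\in H$ has a set of "faithful" nodes. This set contains the root, and all its nodes have weight at least $w_*$. If $v$ is faithful and $f_v(x)\notin h(x)$, then some node of $\mathrm{ch}(v,x)$ is faithful.*

*Proof elements; Appendix C.* A node holds an instance sequence and an estimated joint law of the learner's seed and verdicts. It predicts the most likely next label. After a rejection, a child either extends the sequence or shifts the estimate toward runs predicting a particular label. For some child, the decrease of a relative-entropy potential pays for the decrease in log-weight. □

### 4.2 THE DETERMINISTIC BOUND

**Theorem 4.2** (Exponential cap)**.** *If $s(H)\le s<\infty$, then $\mathrm D(H)\le(16s)^{16s\mathrm B(H)+2}$.*

The learner follows the heaviest available node and replaces it by its children after a mistake. The argument uses the oblivious guarantee only on short sequences, which gives a further consequence.

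**Corollary 4.3** (Equivalence of learnability)**.** *For each $s$ there is $c_s>0$ such that every class of multiplicity at most $s$ has either $\mathrm D(H)<\infty$, or $\mathrm B_T(H)\ge c_sT$ for all $T$.*

### 4.3 THE GROWTH RATE

**Theorem 4.4** (Exponential law)**.** *For $s\ge3$ and $b\ge60$,*

$$\frac{2^{\lfloor b/30\rfloor}-1}{4}\ \le\ \Phi_s(b)\ \le\ (16s)^{16sb+2}.$$

*Thus $\Phi_s(b)=2^{\Theta(b)}$ as $b\to\infty$, for each fixed $s\ge3$. The same bounds hold with $\mathrm C$ or $\mathrm D$ in place of $\mathrm A$.*

*Proof.* Combine Theorem 3.1 for $N=2^{\lfloor b/30\rfloor}$ with Theorem 4.2. □

## 5 THE LIMITS OF THE EXPONENTIAL REGIME

### 5.1 A POLYNOMIAL CAP FOR TWO ANSWERS

**Theorem 5.1** (Three answers are necessary)**.** *If $s(H)\le2$ and $\mathrm B(H)\le b$ with $b\ge2$, then $\mathrm A(H)=O(b^3\log b)$, with an absolute implied constant.*

*Proof idea; details in Appendix D.* The learner keeps a weighted pool of predictors from Lemma 4.1 and works in phases, each of which refutes half of the weight. If many predictors agree on a label, it tests that label. Otherwise, once one correct answer is confirmed, no particular second answer is likely. The oblivious learner can then be simulated as if the confirmed answer were the only one. This limits a phase to $O(b^2)$ expected mistakes, and $O(b\log b)$ phases suffice. □

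**Proposition 5.2** (A linear ratio with two answers)**.** *For each $k\ge2$ there is a finite class $G_k$ of multiplicity two on $k+2$ labels with $\mathrm B(G_k)\le4k$ and $\mathrm A(G_k)\ge k^2/2$. Hence $\Phi_2(b)=\Omega(b^2)$.*

Unlike Theorem 3.1, this lower bound uses an adversary that does not fix its target.

### 5.2 UNBOUNDED MULTIPLICITY

**Theorem 5.3** (Adaptivity can destroy learnability)**.** *There is a countable class $H$ on a countable domain, with every answer set finite, such that $\mathrm B(H)\le4$ and $\mathrm C_T(H)\ge(T-1)/4$ for every $T$.*

*Proof idea; details in Appendix E.* A learner that holds one working token can test all keys at the cost of one mistake. Each instance disables a few tokens. A fixed sequence is unlikely to disable a random token in time, while an adaptive environment disables each token after its first use. □

The hard target in this theorem depends on the horizon $T$.

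## 6 DISCUSSION

### 6.1 CONCLUSION

An oblivious mistake bound under accept/reject feedback survives adaptivity at polynomial cost when there are at most two correct answers. For any fixed larger number, the worst-case cost is exponential. With no bound on the number of answers, the guarantee can be lost entirely.

The separations of Anonymous (2026) use an adversary that postpones its choice of target. Theorems 3.1 and 5.3 need no such freedom. The ground truth is fixed, and it suffices that later instances depend on earlier answers.

### 6.2 REMAINING QUESTIONS

**Open Problem 6.1.** *(a) Determine the degree of growth of $\Phi_2$, which lies between $2$ and $3$. (b) Determine the largest gap between $\mathrm C$ and $\mathrm B$ at multiplicity two. (c) Determine how $\limsup_{b\to\infty}b^{-1}\log\Phi_s(b)$ depends on $s\ge3$. Our bounds are $\Omega(1)$ and $O(s\log s)$.*

### REPRODUCIBILITY STATEMENT

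All assumptions appear in Section 2 or in the statements. The proofs use no machine computation and no external results beyond standard probability inequalities.

## REFERENCES

Anonymous. The price of adaptivity in bandit multiclass classification: Minimal separation and sharp tower asymptotics. Submitted to ICLR 2027, 2026.

Peter Auer and Philip M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

David Chaum, Amos Fiat, and Moni Naor. Untraceable electronic cash. In *CRYPTO*, 1988.

Paul Erdős. Some remarks on the theory of graphs. *Bulletin of the AMS*, 53, 1947.

Yuval Filmus, Steve Hanneke, Idan Mehalel, and Shay Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. In *NeurIPS*, 2024. arXiv:2402.07453.

Steve Hanneke, Farnam Mansouri, Alireza F. Pour, Amirreza Shaeiri, and Kun Wang. PAC learning with multiple correct answers, 2026. arXiv:2611.05133.

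Moritz Hardt and Guy N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

Haim Kaplan, Yishay Mansour, Kobbi Nissim, and Uri Stemmer. Separating adaptive streaming from oblivious streaming using the bounded storage model. In *CRYPTO*, 2021.

Alireza F. Pour, Farnam Mansouri, and Shai Ben-David. Learning with multiple correct answers: Regret bounds under different feedback models, 2026. arXiv:2602.09402.

Ananth Raman, Vinod Raman, Unique Subedi, Idan Mehalel, and Ambuj Tewari. Multiclass online learnability under bandit feedback. In *ALT*, 2024a. arXiv:2308.04620.

Vinod Raman, Unique Subedi, and Ambuj Tewari. Online learning with set-valued feedback. In *COLT*, 2024b. arXiv:2306.06247.

Shihao Shao, Cong Fang, Zhouchen Lin, and Dacheng Tao. Partial feedback online learning, 2026. arXiv:2601.21462.

Manuel Stoeckl. Streaming algorithms for the missing item finding problem. In *SODA*, 2023.

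## A PROTOCOL FOUNDATIONS AND RELATED WORK

*Proof of Lemma 2.3.* (a) Suppose $r$ of the sets $h(x)$ are pairwise disjoint. Present $x$ for $r-1$ rounds. Fix the seed, and consider the predictions made when every verdict is a rejection. At least $r-j$ of the sets avoid the first $j$ predictions, and for those targets round $j$ is a mistake. Averaging over targets and seeds gives $\mathrm B\ge(r-1)/2$. A maximal disjoint family therefore has at most $2b+1$ members. Let $Z_x$ be its union.

(b) Given the ideal transcript, its first $t$ predictions fail to name $\theta$ with probability at least $1-t/N$. So round $t$ of the real game is a mistake with probability at least $\frac12(1-t/N)$. Summing over $t\le N$ gives $(N-1)/4$. □

### A.1 RELATED WORK

The closest results are the single-answer separations of Filmus et al. (2024) and Anonymous (2026). Lemma 2.3(a) is their repetition argument. Proposition 5.2 combines the former's constant experts with exceptions and the latter's binary cube, making both answers correct at once.

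Pour et al. (2026) study online learning with several correct answers under three kinds of feedback, each of which reveals a correct label. They mention verdict-only feedback and set it aside. Hanneke et al. (2026) treat that feedback in the PAC model. Shao et al. (2026) separate oblivious from public-prediction learnability when one valid label is revealed per round. Their adversary assigns the correct sets after seeing the predictions, whereas Theorems 3.1 and 5.3 fix these sets before play.

Raman et al. (2024b) show that deterministic and randomized learnability under set-valued feedback coincide when the Helly number is finite, and can differ otherwise. Raman et al. (2024a) characterize single-answer bandit learnability for unbounded label sets. Corollary 4.3 is a realizable analogue for bounded multiplicity. Kaplan et al. (2021) separate adaptive from oblivious streaming, where the limited resource is memory.

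Several techniques are borrowed. Two responses that are harmless separately but reveal a secret together appear in the double-spending test of Chaum et al. (1988). The matrix in (1) comes from the argument of Erdős (1947). Splitting weighted copies of a learner after a mistake follows Auer and Long (1999). Updating an estimated distribution under a relative-entropy potential is as in Hardt and Rothblum (2010). Disabling an algorithm's previous outputs is the standard attack in missing item finding (Stoeckl, 2023).

## B THE THREE-ANSWER WITNESS: FULL PROOF

**The matrix.** Let $m=\lceil\log_2N\rceil\ge2$, so that $L=3m$. In a uniformly random matrix, $L$ given columns agree on $L$ given rows with probability $2^{-L(L-1)}$. The expected number of violations of (1) is at most $N^{2L}2^{-L(L-1)}\le2^{-L(m-1)}<1$.

### B.1 THE FIXED-TARGET LOWER BOUND

Draw $(\theta,u)$ uniformly and run the appending environment for $N$ rounds. Each $P_i$ contains exactly one letter per channel. Hence every presented word is valid, and each level receives at most one letter prediction.

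The ideal game uses the same target and seed but rejects every key. Given $\theta$ and the past, the verdict on a letter at level $i$ is a fair coin, because $u_i$ has affected nothing so far. The ideal transcript is therefore independent of $\theta$, and each round is a mistake with probability at least $1/2$. The games agree until $\theta$ is predicted. Lemma 2.3(b) gives the bound.

### B.2 THE OBLIVIOUS LEARNER

The learner draws independent fair channels $c_1,\dots,c_N$ and works in two stages.

*Stage 1.* On a word of level $t$, predict $(c_t,1)$ if every consistent hypothesis accepts it. Otherwise predict $(c_t,0)$. The stage ends at the $9L$-th mistake.

*Stage 2.* Predict the key of any consistent hypothesis. Each mistake eliminates a key.

Fix a target and a finite instance sequence. For a hypothesis $h$ and a word $x$ of level $t$, let $g_h(x)$ be the unique bit with $(c_t,g_h(x))\in h(x)$. Write $g$ for the target's function. Every verdict in Stage 1 reveals $g(x)$.

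Call a word *marked* if it is presented in Stage 1 and has $g(x)=1$. Invalid words have $g_h=0$. Thus, once a marked word of level $t$ has been seen, every consistent hypothesis regards it as valid and has $(c_t,1)\in P_t$. Call a level marked if some word of that level is marked.

Suppose Stage 1 ends, and call the hypotheses consistent at that time *survivors*. A position $i$ is *exposed* if all survivors have the same set $P_i$. This set determines $R_{i,\theta}$. By (1), if at least $L$ positions are exposed, then fewer than $L$ keys survive.

**Claim B.1.** *If Stage 1 ends with fewer than $L$ exposed positions, then at least $8L+1$ levels are marked.*

*Proof.* Every mistake of Stage 1 occurs on a marked word. Consider a mistake on $x$ when a marked word $x'$ of the same level has already appeared. Suppose each letter of $x$ had occurred at the same position in some earlier marked word. Then every consistent $h$ would have $g_h(x)=1$, and the learner would not err.

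So at some position $i$, the word $x$ has a letter that no earlier marked word has there. The word $x'$ has a different letter at $i$. These two letters form $P_i$ for every survivor, so $i$ is exposed. Charge the mistake to $i$. No position is charged twice, since $|P_i|=2$. Hence $9L$ is at most the number of marked levels plus the number of exposed positions. □

**Claim B.2.** *The probability that Stage 1 ends with fewer than $L$ exposed positions is at most $Ne^{-L}$.*

*Proof.* Let $z_i$ be the first word of level $i$ in the sequence that is valid for the target, if there is one. Call level $i$ *eligible* if $z_i$ exists and the target's $P_i$ contains a letter with bit $1$. These notions do not depend on the channels drawn. All valid words of one level have the same value of $g$. So if level $i$ is marked, then it is eligible and $z_i$ is marked.

Fix an eligible level $t$ with at least $8L$ eligible levels below it. Let $I_t$ consist of the $8L$ such levels $i$ whose words $z_i$ appear earliest. Run the following test, which is part of the analysis only. Start with the set $K$ of (position, letter) pairs of $z_t$, and process the levels $i\in I_t$ in order of appearance.

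1. If all pairs of $z_i$ lie in $K$, declare a *success of type 1* when $c_i$ differs from the channel of the $i$-th letter of $z_t$.
2. Otherwise, declare a *success of type 2* when $(c_i,1)\in P_i$, and in that case add the pairs of $z_i$ to $K$.

Each step uses a fresh channel and succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, the test has fewer than $2L$ successes with probability at most $\exp(-2(2L)^2/(8L))=e^{-L}$. Outside an event of probability $Ne^{-L}$, the test has at least $2L$ successes for every such $t$. Assume this holds.

Suppose Stage 1 ends with fewer than $L$ exposed positions, and let $t$ be the largest marked level. By Claim B.1, at least $8L$ eligible levels below $t$ have their words $z_i$ presented in Stage 1. So $I_t$ is defined, and all its words are presented in Stage 1. Every word contributing to $K$ is marked, so every pair in $K$ is correct for every survivor.

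At a success of type 1, the word $z_i$ is valid for every survivor. Its verdict therefore fixes the letter of $P_i$ in channel $c_i$, and $z_t$ fixes the other letter. Thus $i$ is exposed.

At a success of type 2, $K$ gains a pair at some position $j<t$, where it already holds the letter of $z_t$. Thus $j$ is exposed. The set $K$ never holds more than two letters at one position, so different successes of this type give different positions.

One of the two types occurs at least $L$ times. At least $L$ positions are then exposed, a contradiction. □

Stage 1 costs at most $9L$. Stage 2 costs at most $L-2$ outside the event of Claim B.2, and at most $N$ on it. Since $e^{-L}\le N^{-3}$,

$$\mathrm B(W_N)\le9L+(L-2)+N^2e^{-L}\le10L.$$

This proves Theorem 3.1. □

## C DERANDOMIZATION: FULL PROOFS

### C.1 PROOF OF LEMMA 4.1

Let $(\Omega,\mathbb P)$ be the seed space of the given learner. Put $a=\ln(1/\rho)$ and $\varepsilon=1/(2s)$. In verdict strings, $1$ denotes rejection.

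**Nodes.** A node consists of a weight $w$, a sequence $\sigma$ of $n$ instances, and a probability density $\nu$ on $\Omega\times\{0,1\}^n$. The reference measure is $\mathbb P$ times counting measure. The root has $w=1$, $n=0$ and $\nu\equiv1$.

Fix a node and an instance $x$. Let $\Lambda(\omega,\beta)$ be the learner's prediction at $x$ after seeing $\sigma$ with seed $\omega$ and verdicts $\beta$. Let $p$ be the law of $\Lambda$ under $\nu$. Define $f_v(x)=y^*$, a maximizer of $p$.

**Children.** The *extension* has sequence $\sigma x$ and density

$$\nu'(\omega,\beta1)=\frac{\rho\,\nu(\omega,\beta)}{Z},\qquad \nu'(\omega,\beta0)=\frac{\mathbf 1[\Lambda\ne y^*]\,\nu(\omega,\beta)}{Z},\qquad Z=1+\rho-p(y^*).$$

For $p(y)>0$, the *tilt toward $y$* keeps $\sigma$ and has density

$$\nu'=\Big(1-\varepsilon+\varepsilon\,\frac{\mathbf 1[\Lambda=y]}{p(y)}\Big)\nu.$$

If $p(y^*)\ge2\rho$, the only child is the extension, with weight $(1-\rho)w$. Otherwise the children are the extension, with weight $w/4$, and all tilts, with weights $wp(y)/4$. Property (a) follows.

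**The potential.** Fix $h$. Let $\beta_h(\omega)$ be the true verdict string on $\sigma$, and let $E\le b$ be the expected number of mistakes in it. Define

$$K=-\mathbb E_\omega\ln\nu(\omega,\beta_h(\omega)),\qquad \Psi=K+2a(b-E).$$

Since $\mathbb E_\omega\,\nu(\omega,\beta_h(\omega))\le1$, Jensen's inequality gives $K\ge0$. Hence $\Psi\ge0$. Call the node *faithful* if

$$\ln(1/w)+4s\Psi\le8sab.\tag{2}$$

The root satisfies (2) with equality, and every faithful node has $w\ge e^{-8sab}=w_*$.

Let a faithful node have $y^*\notin h(x)$. It remains to find a child with

$$\ln(w/w')\le4s(\Psi-\Psi').\tag{3}$$

Let $\delta$ be the probability that the true run errs at $x$ after $\sigma$. A true run that is accepted at $x$ does not predict $y^*$. The extension therefore has $K'=K+a\delta+\ln Z$ and $E'=E+\delta$. Using $\ln Z\le Z-1$,

$$\Psi-\Psi'=a\delta-\ln Z\ \ge\ a\delta+p(y^*)-\rho.\tag{4}$$

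*Case 1: $p(y^*)\ge2\rho$.* The decrease in (4) is at least $\rho$, while $\ln(w/w')\le2\rho$. The extension satisfies (3).

*Case 2: $p(y^*)<2\rho$ and $\delta\ge1/2$.* The decrease is at least $a/2-\rho\ge1$, while $\ln(w/w')=\ln4$. Again the extension satisfies (3).

*Case 3: $p(y^*)<2\rho$ and $\delta<1/2$.* Since $|h(x)|\le s$, the true run predicts some $y\in h(x)$ with probability $r\ge\varepsilon$. Finiteness of $K$ implies $p(y)>0$. For the tilt toward $y$,

$$\Psi-\Psi'=r\ln\Big(1-\varepsilon+\frac{\varepsilon}{p(y)}\Big)+(1-r)\ln(1-\varepsilon)\ \ge\ \varepsilon\ln\frac{\varepsilon}{p(y)}-\varepsilon.$$

Here we used that the first logarithm is nonnegative and that $(1-\varepsilon)\ln(1-\varepsilon)\ge-\varepsilon$. Also $p(y)<1/(128s^2)\le\varepsilon^2/(4e^2)$. Therefore

$$4s(\Psi-\Psi')\ge2\ln\frac{\varepsilon}{e\,p(y)}\ge\ln\frac4{p(y)},$$

which is (3). □

### C.2 PROOFS OF THEOREM 4.2 AND COROLLARY 4.3

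*Theorem 4.2.* Assume $\mathrm B(H)<\infty$ and apply Lemma 4.1 with any $b>\mathrm B(H)$. Keep a pool of nodes, initially the root alone. Its weights are summable, so a heaviest node $v$ exists. At $x$, predict $f_v(x)$. After a rejection, replace $v$ by $\mathrm{ch}(v,x)$.

Fix a finite transcript and a hypothesis $h$ consistent with it. By (b), the pool always contains a node faithful to $h$. The heaviest node thus has weight at least $w_*$. By (a), each mistake lowers the total weight by at least $\rho w_*$. There are at most $(\rho w_*)^{-1}=(16s)^{16sb+2}$ mistakes. Let $b\downarrow\mathrm B(H)$. □

*Corollary 4.3.* Put $c_s=\rho/(8sa)$, and suppose $\mathrm B_T(H)<b<c_sT$ for some $T$. Build the tree from a learner with expected loss at most $b$ on sequences of length at most $T$. Now require a faithful node to satisfy (2) and to have depth at most $T$.

Such a node has $|\sigma|\le T$, so $E\le b$ and $w\ge w_*$ as before. A node of depth $d$ has $w\le e^{-\rho d}$. Faithful nodes therefore have depth at most $8sab/\rho<T$, and their children meet the depth requirement. Property (b) still holds, and the preceding proof gives $\mathrm D(H)<\infty$. □

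## D TWO ANSWERS: FULL PROOFS

In Sections D.1 and D.2, $s(H)\le2$. After increasing $b$ by one, fix a seeded learner $\mathcal L$ with expected loss at most $b$ on every oblivious input. Put

$$m=\lceil8b\rceil,\qquad \eta=\frac1{16m},\qquad J=34m^2.$$

Lemma 2.3(a) supplies hitting sets with $|Z_x|\le m$.

### D.1 ONE PHASE

Let $\mu$ be a probability distribution on countably many predictors $f_v$. A *record* is a list of rounds, each with its instance, prediction and verdict. Call $v$ *alive* if some $h\in H$ agrees with all recorded verdicts and satisfies $f_v(x)\in h(x)$ at every recorded instance $x$. Such an $h$ is a *witness* for $v$. The alive set shrinks as the record grows.

**Lemma D.1** (Phase)**.** *There is a strategy that starts from the empty record and stops as soon as the alive mass is below $1/2$, with the following guarantees. Against every adversary of Definition 2.1, it records at most $J$ rounds and makes at most $50m^2$ expected mistakes while it runs.*

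*Proof.* The strategy also keeps a *script*, a list of entries $(x_i,Q_i)$ with $Q_i\subseteq Y$ and $|Q_i|\le1$. In the *scripted run* with seed $\omega$, the learner $\mathcal L$ sees $x_1,x_2,\dots$, and its $i$-th prediction is accepted exactly when it lies in $Q_i$. A seed is *active* while its scripted run has fewer than $m$ rejections. The strategy never draws a seed of $\mathcal L$. It only computes probabilities over seeds.

At a new instance $x$, let $\alpha(y)$ be the probability that the seed is active and its scripted run would next predict $y$ at $x$. Let $z$ maximize $\alpha$, and put $\xi=\sum_{y\ne z}\alpha(y)$. Apply the first rule that fits.

1. **Vote.** If alive predictors of mass at least $\eta$ agree on a label at $x$, predict it. If it is rejected, record the round.
2. **Follow.** If $\xi\le\eta$, predict $z$. If it is rejected, record the round and append $(x,\emptyset)$ to the script.
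3. **Search.** With probability $1/2$ predict $z$, and otherwise predict a uniform element of $Z_x$. If the prediction $y$ is accepted, record the round and append $(x,\{y\})$.

The *charge* of an appended entry $(x,Q)$ is $\ell=\sum_{y\notin Q}\alpha(y)$. Each seed suffers at most $m$ rejections while active, so at all times

$$\sum_i\ell_i\le m.\tag{5}$$

**Invariant: while the phase runs, the active seeds have probability at least $1/2$.** We use induction on time. Fix a history at which the alive mass is at least $1/2$. By induction, every earlier Follow entry has charge at least $1/2$. By (5), there are at most $2m$ of them.

Draw $v$ from $\mu$ conditioned on being alive now, and let $h_v$ be a witness. Independently draw a seed. Every entry comes from a recorded round, so $Q_i\subseteq h_v(x_i)$. Say that a *deviation* occurs at entry $i$ if the seed is active just before it and its scripted prediction lies in $h_v(x_i)\setminus Q_i$.

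At a Follow entry, $h_v$ rejects the label $z$ of that round. A deviation there has probability at most $\xi\le\eta$.

Now consider a Search entry $(x_i,\{y\})$ and a label $y'\ne y$. The set $h_v(x_i)$ contains $y$ and $f_v(x_i)$, and it has at most two elements. Hence

$$y'\in h_v(x_i)\quad\Longrightarrow\quad f_v(x_i)\in\{y,y'\}.\tag{6}$$

The Vote rule did not apply in that round, and the alive set has only shrunk since. So the right side of (6) has probability at most $2\eta/(1/2)=4\eta$ over $v$. A deviation at this entry has probability at most $4\eta\ell_i$.

In total, some deviation occurs with probability at most $2m\eta+4m\eta=3/8$. Without one, the scripted run equals the true run against $h_v$ for as long as the seed is active. An inactive seed then makes at least $m$ true mistakes. For each $v$, the target $h_v$ and the script's instances form a fixed oblivious input. By Markov's inequality, $m$ true mistakes have probability at most $b/m\le1/8$. The inactive seeds thus have probability at most $1/2$, which proves the invariant.

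**Counting records.** Each recorded Vote round removes alive mass at least $\eta$, so there are at most $16m$ of them. There are at most $2m$ recorded Follow rounds. A Search entry has charge at least $\xi>\eta$, because $z$ maximizes $\alpha$. By (5), there are at most $16m^2$ such entries. The total is at most $J$.

**Counting mistakes.** All Vote and Follow mistakes are recorded, so they number at most $18m$. Consider a Search round, and condition on the history and on the adversary's set $S_t$.

If $z\in S_t$, the expected charge is at least $\xi/2\ge\eta/2$. Otherwise some $y\in Z_x\cap S_t$ differs from $z$, and it is predicted with probability at least $1/(2m)$. Since $\alpha(y)\le\alpha(z)$, its charge is at least half the active probability, hence at least $1/4$. The expected charge is then at least $1/(8m)\ge\eta/2$.

By (5), the expected number of Search rounds is at most $2m/\eta=32m^2$. The expected number of mistakes is at most $32m^2+18m\le50m^2$. □

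### D.2 PROOF OF THEOREM 5.1

Take the tree of Lemma 4.1 with $s=2$. Give a node $v$ of depth $d$ the *mass* $w_v(2J)^{-d}$. Start with a pool containing only the root, and repeat two steps.

1. Run Lemma D.1 with an empty record and script, and with $\mu$ proportional to mass on the pool.
2. When the phase stops, replace every node $v$ that is no longer alive by the nodes of $\mathrm{ch}(v,x)$, for all recorded instances $x$.

At most $J$ instances are recorded, so the replacements of $v$ have at most half its mass. More than half of the pool's mass is replaced. Each completed phase therefore multiplies the total mass by at most $3/4$.

Fix a finite transcript and a hypothesis $h$ consistent with it. If a node $v$ faithful to $h$ is no longer alive, then $h$ is not a witness for it. So $f_v(x)\notin h(x)$ at some recorded $x$, and a faithful child enters the pool. Thus the pool always contains a faithful node.

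By Lemma 4.1, a faithful node has depth at most $d_*=\rho^{-1}\ln(1/w_*)=O(b)$. Its mass is at least $w_*(2J)^{-d_*}=2^{-O(b\log b)}$. Hence every transcript contains $O(b\log b)$ phases. Given the history at its start, each phase costs at most $50m^2$ in expectation. This gives $\mathrm A(H)=O(b^3\log b)$. □

### D.3 PROOF OF PROPOSITION 5.2

Let $X=[k^2]$. The labels are $k$ keys and two further labels, called bits. A hypothesis consists of a key $\theta$, a function $g$ from $X$ to the bits, and a set $E\subseteq X$ with $|E|\le k$. It accepts $\{g(x)\}$ at $x\in E$ and $\{g(x),\theta\}$ elsewhere.

*Oblivious upper bound.* On first visits to instances, guess independent uniform keys until one is accepted, and use that key afterwards. These visits cost at most $k$ mistakes on $E$, and at most $k-1$ in expectation outside $E$. On a repeat visit, reuse a label already accepted there, or else try a bit not yet tried there. Each first-visit mistake leads to at most one later mistake. Hence $\mathrm B(G_k)\le2(2k-1)$.

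*Adaptive lower bound.* In round $t\le k^2$, present $x_t=t$ and let $S_t$ consist of a single uniform bit. To check that this is legal, pick a key $\theta$ that has been predicted at most $k-1$ times so far. Let $E$ consist of those rounds and of $t$, and let $g$ agree with the bits drawn so far. For either value of $g(t)$, this hypothesis is consistent and accepts only $g(t)$ at $t$. Every round is a mistake with probability at least $1/2$, so $\mathrm A(G_k)\ge k^2/2$. □

## E UNBOUNDED MULTIPLICITY: FULL PROOF

For $n\ge2$, *block $n$* consists of the instances $(n,E)$ with $E\subseteq[n^3]$ and $|E|<n$. The labels are a symbol $\bot$, the positive integers (keys), and triples $(i,\beta,j)$ with *token* $i\ge1$, bit $\beta$ and integer $j\ge0$.

A hypothesis is indexed by $n\ge2$, $\theta\in[n]$ and $u\in\{0,1\}^{n^3}$. Outside block $n$ it accepts only $\bot$. At $(n,E)$ it accepts

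$$\{\theta\}\ \cup\ \{(i,u_i,j):\ i\in[n^3]\setminus E,\ 0\le j\le n,\ j\ne\theta\}.$$

*Oblivious upper bound.* Predict $\bot$ until the first mistake, which reveals $n$. Keep predicting $\bot$ outside block $n$. Draw a uniform token $i\in[n^3]$. On the next instance of block $n$, predict $(i,0,0)$, which reveals $u_i$ with at most one mistake. On the following ones, predict $(i,u_i,1),(i,u_i,2),\dots$ until a rejection reveals $\theta$. Predict $\theta$ in block $n$ from then on.

This procedure uses at most $n+1$ instances of the block. If one of them has $i\in E$, abandon it and try the keys in turn, with at most $n-1$ further mistakes. These instances are fixed in advance, and together they exclude fewer than $n^2$ tokens. The fallback therefore has probability at most $1/n$. The expected loss is at most $3+(n-1)/n\le4$.

*Fixed-target lower bound.* The case $T=1$ is trivial. For $T\ge2$, take $n=T$ and draw $\theta$ and $u$ uniformly. In round $t$, present $(n,E_t)$, where $E_t$ is the set of tokens in $[n^3]$ used in earlier predictions. Then $|E_t|<n$.

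Say that both the key $j$ and the triple $(i,\beta,j)$ name $j$. The ideal game accepts exactly the triples $(i,u_i,j)$ with $i\in[n^3]\setminus E_t$ and $0\le j\le n$. Its transcript is independent of $\theta$. An acceptance requires guessing a fresh fair bit, so each round is a mistake with probability at least $1/2$. The two games agree until $\theta$ is named. Lemma 2.3(b) gives $\mathrm C_T(H)\ge(T-1)/4$, which proves Theorem 5.3. □
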